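# The Budget of Low-cost Full Fine-tuning: Minimax Bounds for Group Selection under Mini-batch Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Selective fine-tuning saves memory by computing gradients for only $M$ of $G$ parameter groups per step. The Think-Touch paradigm chooses these groups from past feedback, but its guarantee of matching a greedy oracle assumes exact updates and sublinear regret. We ask: *how large must $M$ be when every gradient comes from a mini-batch?*

We consider $L$-smooth, possibly nonconvex losses whose $k$ most energetic groups satisfy a Polyak–Łojasiewicz (PL) inequality with constant $\mu$. In each group, the noise covariance has trace at most $\sigma^2$ and Frobenius norm at most $\sigma^2/\sqrt d$, where $\sigma>0$. Suppose that $\kappa=L/\mu$ exceeds a constant times $G/k$. We prove that, in sufficiently high dimension, every randomized algorithm needs order

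$$\frac{\kappa G}{M}\log\frac{\Delta}{\varepsilon}+\frac{\kappa k\sigma^2}{\mu\varepsilon}\Big(1+\frac kM+\frac{G}{M\sqrt d}\Big)$$

mini-batches in the worst case to reduce the gap from $\Delta$ to $\varepsilon\le\Delta/50$. A tournament selector attains this bound for $M\le G/\log(2G)$, and within a logarithmic factor otherwise. For small $\varepsilon$ and $d\ge\log^2(2G)$, a budget of order $k+G/\sqrt d$ is necessary and sufficient to match the minimax mini-batch count of full fine-tuning up to a constant.

## 1. Introduction

Full fine-tuning (FT) stores a gradient for every parameter. The paper *Low-cost Full Fine-tuning* (LCFT, 2026) observes that a few parameter groups carry most of the gradient energy. It proposes to predict these groups from history (Think) and update only those (Touch). Its Corollary 5.7 states that a selector with sublinear regret recovers the linear rate of an oracle that knows the energies.

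That analysis leaves the budget $M$ undetermined. It uses exact gradients for Touch, and it controls the regret of Think through an assumption on reward drift. This leads to our question: *what is the smallest budget at which any selector can keep pace with the oracle, or with FT?*

The answer comes from comparing two statistical tasks. Learning the direction of a group gradient takes a number of samples proportional to the trace of the noise covariance. Detecting that the gradient is large takes a number proportional only to its Frobenius norm. For a single mean vector this gap is known (Baraud, 2002; Blanchard & Fermanian, 2021).

An optimizer, however, faces a long sequence of related gradients. It could reuse old measurements, probe distant points, or learn about one group through another. We show that in the worst case it must pay for both tasks afresh at every stage.

Our contributions are as follows.

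**(1) The price of Think.** For $\kappa\gtrsim G/k$, we prove a budget-dependent lower bound for all randomized algorithms, with unrestricted memory and query points (Theorem 4.2).

**(2) The price of Touch.** For $\kappa\gtrsim1$, we prove a lower bound that holds even with the energy oracle and additive isotropic Gaussian noise (Theorem 4.3). For one group it gives $\kappa\log(\Delta/\varepsilon)+\kappa\sigma^2/(\mu\varepsilon)$. The closest result we know (Masiha et al., 2026) gives the second term, using noise that depends on the query point.

**(3) A matching selector.** A tournament on pooled two-mini-batch estimates attains these bounds up to an explicit logarithmic term (Theorem 5.1). Corollary 6.1 gives the resulting budget threshold and its conditions.

## 2. Preliminaries

**Groups and energies.** Write $\theta=(\theta^{(1)},\dots,\theta^{(G)})$, with groups of arbitrary finite dimension. The energy of group $g$ is $w_g(\theta)=\|\nabla_g\mathcal L(\theta)\|^2$, and $W_k(\theta)$ is the sum of the $k$ largest energies. We write $\|\theta\|_\infty=\max_g\|\theta^{(g)}\|$.

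**Energy estimates.** LCFT estimates $w_g$ by the inner product of two independent mini-batch gradients of group $g$. It then averages these products over time.

**Conventions.** The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants. Throughout, $1\le k,M\le G$, $d\ge1$, $\sigma>0$, $\kappa=L/\mu\ge1$ and $0<\varepsilon\le\Delta/50$.

## 3. Problem Formulation: Fine-Tuning with Noisy, Partial Gradients

**Assumption 3.1.**

1. (Smoothness) $\nabla\mathcal L$ is $L$-Lipschitz, and $\mathcal L(0)-\mathcal L^\star\le\Delta$.
2. (Top-$k$ PL) $\frac12W_k(\theta)\ge\mu(\mathcal L(\theta)-\mathcal L^\star)$ for all $\theta$.
3. (Noise) A mini-batch gradient at $\theta$ is a random vector with mean $\nabla\mathcal L(\theta)$. The covariance $\Sigma_g(\theta)$ of its $g$-th group satisfies $\operatorname{tr}\Sigma_g\le\sigma^2$ and $\|\Sigma_g\|_F\le\sigma^2/\sqrt d$.

*Remark 3.2 (Scope).* Conditions 1 and 2 imply the smoothness and PL assumptions of LCFT. Conversely, if a $\mu'$-PL loss always has a fraction $\phi$ of its energy in $k$ groups, then condition 2 holds with $\mu=\phi\mu'$. The parameter $d$ is an effective dimension: isotropic noise of trace $\sigma^2$ in $\mathbb R^d$ meets condition 3 with equality. The case $d=1$ is ordinary bounded variance.

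**Definition 3.3 (Budget-$M$ complexity).** At each step, a randomized algorithm chooses any point and at most $M$ groups. It observes those groups of a fresh mini-batch gradient at that point, and nothing else. Let $T(M)$ be the least number of steps with which some algorithm outputs $\hat\theta$ satisfying $\mathbb E\mathcal L(\hat\theta)-\mathcal L^\star\le\varepsilon$ on every instance of Assumption 3.1, in every dimension. Thus $T(G)$ is the complexity of the best FT method. We also use two variants.

- For $T_{\rm orc}(M)$, the algorithm is told the $k$ most energetic groups at any point for free, with ties resolved toward smaller indices.
- For $T_{\rm blind}(M)$, the observed groups are drawn in advance, as in uniform or cyclic selection.

Our bounds are expressed through

$$T_{\rm lin}=\kappa\log\frac\Delta\varepsilon,\qquad T_{\rm noise}=\frac{\kappa k\sigma^2}{\mu\varepsilon}.$$

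## 4. Lower Bounds for Every Selector

### 4.1. Intuitive Insights

The hard loss contains a sequence of hidden directions, called *links*, each in a random group. Along each link, the loss is nearly flat at the start and has a well farther on. Wherever this base loss has a small gradient away from its minimizer, we add a *hint*: a small slope along the first unsolved link. Links must therefore be found in order.

A hint can leak information. Where it fades out, the gradient in one group depends on the hidden link in another. We remove this leak by adding random noise to the height of the hint.

### 4.2. The Hard Instance

Fix integers $n\ge m\ge1$, $\lambda\ge1$, $J=2\lambda n$ and $D>J$. A *chain* is a function on $m$ groups, each a copy of $\mathbb R^D$.

Draw a uniformly random orthonormal family $u_1,\dots,u_J\in\mathbb R^D$ and independent uniform labels $\pi_j\in[m]$. Let $v_j$ be $u_j$ placed in group $\pi_j$. Put

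$$s_j=e^{-j/(2n)},\qquad x_j=\langle v_j,\theta\rangle/s_j,\qquad R=10\sqrt n.$$

Then $\sum_js_j^2\le n$ and $\sum_{i\ge j}s_i^2\le2ns_j^2$.

Fix a smooth nonincreasing function $\chi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$, with $|\chi'|\le2$. Let $V_a(x)=\int_{-\infty}^x\min\{1,2(y-a)_+\}\,dy$. Define

$$F_0(\theta)=\tfrac12\|\theta\|^2-\chi(\|\theta\|/R)\sum_js_j^2V_a(x_j),$$

$$q_{j,g}(\theta)=\Big\|\Big(\theta-\sum_{i<j}s_iv_i\Big)^{(g)}\Big\|^2-2\sum_{i>j:\ \pi_i=g}s_i^2V_{1/4}(x_i),$$

$$\chi_j(\theta)=\prod_{g=1}^m\chi\big(100\,q_{j,g}(\theta)/s_j^2\big),\qquad H(\theta;\xi)=\sum_js_j^2\,\chi_j(\theta)\,(x_j+\xi).$$

The $j$-th term of $H$ is hint $j$. The chain is

$$F=F_0-\beta H(\cdot\,;0),\qquad a=\frac{\beta s_J}{2\sqrt n},$$

where $\beta$ is an absolute constant fixed in Appendix B.

### 4.3. Theoretical Analysis

**Lemma 4.1 (Geometry of a chain).** There are absolute constants $C_1,C_2$ such that $\nabla F$ is $C_1$-Lipschitz, $F(0)-F^\star\le n/4$, and for all $\theta$,

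$$\frac15\sum_{j:\,|x_j|\le1/7}s_j^2\ \le\ F(\theta)-F^\star\ \le\ \frac{C_2n}{2}\,\|\nabla F(\theta)\|_\infty^2.$$

Put $C_0=C_1C_2$.

**Theorem 4.2 (The price of Think).** If $\kappa\ge C_0G/k$, then

$$T(M)\gtrsim\frac GM\Big(T_{\rm lin}+\frac{T_{\rm noise}}{\sqrt d}\Big).$$

**Theorem 4.3 (The price of Touch).** If $\kappa\ge C_0$, then

$$T(M)\ge T_{\rm orc}(M)\gtrsim\Big(1+\frac kM\Big)(T_{\rm lin}+T_{\rm noise}),\qquad T_{\rm blind}(M)\gtrsim\frac GM(T_{\rm lin}+T_{\rm noise}).$$

Both bounds already hold for additive isotropic Gaussian noise.

*Remark 4.4 (The condition on $\kappa$).* Suppose all $G$ energies are equal and nonzero at some point, as happens for every smooth strongly convex loss. Since $\mathcal L-\mathcal L^\star\ge\|\nabla\mathcal L\|^2/(2L)$, Assumption 3.1 then forces $\kappa\ge G/k$.

*Remark 4.5 (What is not claimed).* The hard losses are nonconvex, and their dimension grows with the number of steps. The noise in Theorem 4.2 is concentrated in a few directions and shows the hint only on a random fraction of mini-batches. We do not claim that theorem for convex losses or for isotropic noise.

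## 5. A Tournament-based Selector

Our selector takes one inner product of two averages of $b$ gradients. At a zero gradient this has variance $\|\Sigma_g\|_F^2/b^2$, whereas an average of $b$ inner products has variance $\|\Sigma_g\|_F^2/b$. We combine this estimate with successive halving (Even-Dar et al., 2006; Kalyanakrishnan & Stone, 2010).

**Algorithm 1.** Start at $\theta=0$. For $i=0,1,\dots$, while $\Delta_i:=\Delta(1-\frac1{8\kappa})^i>\varepsilon$, set $\eta^2=\mu\Delta_i/(6k)$ and do the following.

1. **Think.** Set $A=[G]$. For rounds $\ell=1,2,\dots$, while $|A|>k$:
   - If $|A|>M$, set $k'=\max\{k,\lceil|A|/2\rceil\}$ and $\omega=1/(4\ell^2)$. Otherwise set $k'=k$ and $\omega=1/4$.
   - For each $g\in A$, estimate $\|\nabla_g\mathcal L(\theta)\|$ within $\omega\eta/2$, with failure probability at most $\omega k'/(4|A|)$ (Lemma D.1).
   - Keep the $k'$ groups with the largest estimates.
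2. **Touch.** For each $g\in A$, let $Y_g$ be the average of $\lceil\sigma^2/\eta^2\rceil$ fresh group gradients at $\theta$. Then set $\theta^{(g)}\leftarrow\theta^{(g)}-Y_g/L$ for all $g\in A$.

Apart from $\theta$ and scalars, the algorithm stores $O(M+k)$ group-sized vectors.

**Theorem 5.1 (Upper bounds).** Algorithm 1 gives

$$T(M)\lesssim\Big(\frac GM+\log 2M\Big)\Big(T_{\rm lin}+\frac{T_{\rm noise}}{\sqrt d}\Big)+\Big(1+\frac kM\Big)T_{\rm noise}.$$

With Think replaced by the oracle, it gives $T_{\rm orc}(M)\lesssim(1+k/M)(T_{\rm lin}+T_{\rm noise})$.

## 6. Rate Comparison: Oracle, History and Blind Selection

**Corollary 6.1.** Let $\kappa\ge C_0G/k$.

(a) If $M\le G/\log(2G)$, then

$$T(M)\asymp\frac GM\,T_{\rm lin}+\Big(1+\frac kM+\frac G{M\sqrt d}\Big)T_{\rm noise}.$$

For larger $M$, this holds within a factor $O(\log2G)$.

(b) (Noise dominates.) If $T_{\rm noise}\ge G\,T_{\rm lin}$ and $d\ge\log^2(2G)$, then $T(G)\asymp T_{\rm noise}$ and, for every $M$,

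$$\frac{T_{\rm orc}(M)}{T(G)}\asymp1+\frac kM,\qquad\frac{T(M)}{T(G)}\asymp1+\frac{k+G/\sqrt d}{M},\qquad\frac{T_{\rm blind}(M)}{T(G)}\asymp\frac GM.$$

(c) (Linear rate dominates.) If $T_{\rm noise}\le(k/G)\,T_{\rm lin}$, then for every $M$,

$$T(M)\asymp T_{\rm blind}(M)\asymp\frac GM\,T_{\rm lin},\qquad T_{\rm orc}(M)\asymp\Big(1+\frac kM\Big)T_{\rm lin}.$$

The condition $T_{\rm noise}\ge G\,T_{\rm lin}$ holds for all sufficiently small $\varepsilon$. In regime (b), a selector can match FT exactly when $M\gtrsim k+G/\sqrt d$. It can match the oracle exactly when $M+k\gtrsim G/\sqrt d$. The gain of history over blind selection is of order $\min\{G/M,\,G/k,\,\sqrt d\}$.

*Remark 6.2 (Oracle-rate recovery).* Corollary 5.7 of LCFT is a conditional, asymptotic statement about a fixed loss with exact updates, so it is not contradicted. Part (c) shows that, when $M+k\ll G$, it has no analogue that is uniform over Assumption 3.1, however small the noise.

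## 7. Conclusion

We determined the minimax cost of selective fine-tuning under Assumption 3.1 for $\kappa\gtrsim G/k$, up to a logarithm at nearly full budgets. When the noise is small, history gives no worst-case gain over cycling through the groups. When noise dominates and $d\ge\log^2(2G)$, it lowers the budget needed to match FT from order $G$ to order $k+G/\sqrt d$. The corresponding threshold for purely isotropic noise is left open.

## A. Related Work

**Adaptive selection.** Glasmachers & Dogan (2014), Stich et al. (2017) and Salehi et al. (2018) adapt coordinate choices using exact partial derivatives. The case $k=1$ of our PL condition is the max-norm condition that Karimi et al. (2016) use for greedy descent. Acharya et al. (2021) prove lower bounds for adaptively observed noisy coordinates in Lipschitz convex optimization, and give a structured example where adaptivity helps. Our bounds concern smooth nonconvex losses, on which the useful groups keep changing.

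**Oracle lower bounds.** Randomly rotated chains follow Woodworth & Srebro (2016) and Carmon et al. (2020). Showing the next link only with small probability is the idea of Arjevani et al. (2023). Yue et al. (2023) prove the bound $\kappa\log(\Delta/\varepsilon)$ for deterministic methods under PL. Masiha et al. (2026) prove the bound $\kappa\sigma^2/(\mu\varepsilon)$ for randomized methods, and note that they do not obtain the logarithmic term for such methods. These PL bounds concern full gradients. What we add is a hint localized in every group, the noise on its height, and an accounting of the cost of each link.

**Testing versus estimation.** The Frobenius rate for detecting a mean appears in Baraud (2002) and Blanchard & Fermanian (2021). Foster et al. (2019) exploit a similar gap in bandit model selection. Lemmas D.1 and D.2 adapt standard arguments and are included for completeness.

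## B. Geometry of a Chain

Let $h_a(x)=x^2/2-V_a(x)$ and $\delta(x)=\operatorname{dist}(x,\{0,1\})$. On the intervals $(-\infty,a]$, $[a,a+\frac12]$ and $[a+\frac12,\infty)$, the derivative $h_a'$ equals $x$, $2a-x$ and $x-1$, respectively. For $a\le1/4$ this gives

$$\min h_a=h_a(1)=a-\tfrac14,\qquad-\tfrac12x^2\le h_a(x)\le h_a(1)+\tfrac12(x-1)^2,\qquad|h_a'|\ge\delta-2a.\tag{1}$$

Also $\delta^2/2\le2h_{1/4}\le\delta^2$. Indeed, $2h_{1/4}$ equals $\frac18-(x-\frac12)^2$ on $[\frac14,\frac34]$ and $\delta^2$ elsewhere.

Let $\theta_\perp$ be the component of $\theta$ orthogonal to all $v_i$. Let $c(\theta)=\sum_{i:x_i>1/2}s_iv_i$, and let $j(\theta)$ be the first index with $x_j\le1/2$, if there is one. The *cell* of link $j$ is

$$Z_j=\{\theta:\ q_{j,g}(\theta)\le s_j^2/50\text{ for all }g\}.$$

It is closed and contains the support of $\chi_j$.

**Lemma B.1 (Cells and hints).**

(i) On $Z_j$ we have $|x_j|\le1/7$, $x_i\ge6/7$ for $i<j$, $\|\theta-c(\theta)\|_\infty\le s_j/5$ and $\|\theta\|<R$. In particular $j(\theta)=j$, so the cells are disjoint.

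(ii) If $j=j(\theta)$ and $\|\theta-c(\theta)\|_\infty\le s_j/10$, then $\chi_j(\theta)=1$ and $\nabla\chi_j(\theta)=0$.

(iii) There is an absolute constant $K\ge1$ such that $\nabla H(\cdot\,;0)$ is $K$-Lipschitz, and both $\nabla H(\cdot\,;0)$ and $s_j^2\nabla\chi_j$ have norm at most $Ks_j$ on $Z_j$.

*Proof.* **Step 1 (cells).** Expanding the definition,

$$q_{j,g}=\|\theta_\perp^{(g)}\|^2+\sum_{i:\pi_i=g}s_i^2\psi_i(x_i),$$

where $\psi_i(x)$ is $(x-1)^2$ for $i<j$, $x^2$ for $i=j$, and $2h_{1/4}(x)$ for $i>j$. All terms are nonnegative and $s_i$ decreases, which gives the bounds on $x_i$ for $i\le j$. When $j=j(\theta)$, the expansion also gives

$$\tfrac12\|(\theta-c(\theta))^{(g)}\|^2\le q_{j,g}\le\|(\theta-c(\theta))^{(g)}\|^2.$$

This proves (ii) and the distance bound in (i). Finally, $\|\theta\|\le\sqrt n+\sqrt m/5<R$ on $Z_j$.

**Step 2 (one factor).** The function $q_{j,g}$ is nonnegative with a $2$-Lipschitz gradient, so $\|\nabla q_{j,g}\|^2\le4q_{j,g}$. Hence $\phi_g=\chi(100q_{j,g}/s_j^2)$ has a $B$-Lipschitz gradient with $B=O(s_j^{-2})$. Since $1-\phi_g\ge0$, it follows that $\|\nabla\phi_g\|^2\le2B(1-\phi_g)$.

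**Step 3 (the product).** Each $\phi_g$ depends only on group $g$ and takes values in $[0,1]$. View the $\phi_g$ as success probabilities of independent trials. Then

$$\|\nabla\chi_j\|^2\le2B\sum_g(1-\phi_g)\prod_{g'\ne g}\phi_{g'}\le2B,$$

because the sum is the probability of exactly one failure.

Almost everywhere, the block-diagonal part of $\nabla^2\chi_j$ has operator norm at most $B$. The remaining part has squared Frobenius norm at most $8B^2$ times the probability of exactly two failures. Thus $\nabla\chi_j$ is $4B$-Lipschitz. The product rule, with $|x_j|\le1/7$ and the disjointness of the cells, gives (iii). ∎

We fix $\beta=1/(20(K+1))$. Then $\beta\le1/40$ and $a\le\beta/2$.

**Proof of Lemma 4.1.**

**Step 1 (smoothness).** The sum $S=\sum_js_j^2V_a(x_j)$ satisfies $0\le S\le\sqrt n\|\theta\|$ and $\|\nabla S\|\le\sqrt n$, and $\nabla S$ is $2$-Lipschitz. The cutoff $\chi(\|\theta\|/R)$ is supported on $\|\theta\|\le2R$, with gradient $O(n^{-1/2})$ and Hessian $O(1/n)$. Their product therefore has an $O(1)$-Lipschitz gradient, of norm at most $5\sqrt n$. Lemma B.1(iii) handles the hints.

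**Step 2 (the minimum).** We have $F_0\ge\sum_js_j^2h_a(x_j)$. If $|x_j|\le1/7$, then (1) gives $h_a(x_j)-h_a(1)\ge\frac14-\frac1{80}-\frac1{98}$. Hint $j$ is nonzero only in this case, and it lowers $F$ by at most $s_j^2/280$. Hence

$$F(\theta)\ge h_a(1)\sum_js_j^2+\frac15\sum_{j:|x_j|\le1/7}s_j^2.$$

The first term is attained at $\theta^\star=\sum_js_jv_j$, so it equals $F^\star$. Moreover $F^\star\ge-n/4$ and $F(0)=0$.

**Step 3 (PL outside the ball).** Let $\|\theta\|>R$. No hint is active, so $\|\nabla F\|\ge\|\theta\|-5\sqrt n\ge\|\theta\|/2$. Therefore

$$F-F^\star\le\tfrac12\|\theta\|^2+\tfrac n4\le\|\theta\|^2\le4m\|\nabla F\|_\infty^2.$$

**Step 4 (PL inside the ball).** Let $\|\theta\|\le R$. Then $\nabla F_0=\theta_\perp+\sum_is_ih_a'(x_i)v_i$, and $F_0-F^\star\le\frac12\|\theta-\theta^\star\|^2$ by (1).

Suppose first that all $x_i>1/2$. No hint is active and $|h_a'(x_i)|\ge|x_i-1|/2$. Thus $F-F^\star\le2\|\nabla F\|^2\le2m\|\nabla F\|_\infty^2$.

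Otherwise put $j=j(\theta)$ and $\rho=\|\theta-c(\theta)\|_\infty$. Only hint $j$ can be active, and

$$F-F^\star\le\|\theta-c(\theta)\|^2+\sum_{i\ge j}s_i^2+\beta s_j^2\le4n\max\{\rho,s_j\}^2.$$

- If $\rho>s_j/10$, then (1) and Lemma B.1(iii) give $\|\nabla F\|_\infty\ge\rho-2a\sqrt n-\beta Ks_j\ge\rho-s_j/20\ge\rho/2$.
- If $\rho\le s_j/10$, then Lemma B.1(ii) gives $\langle v_j,\nabla F\rangle=s_j(h_a'(x_j)-\beta)\le s_j(a-\beta)\le-\beta s_j/2$.

In both cases $\|\nabla F\|_\infty\ge\frac\beta2\max\{\rho,s_j\}$. Since $m\le n$, the lemma follows. ∎

## C. Proofs of the Lower Bounds

We show that most links need many observations, and that no observation is charged to two links. We work in normalized units and rescale in Section C.5.

### C.1. From the cost of one link to the total cost

Take $k$ independent chains $F_1,\dots,F_k$ on disjoint sets of $m$ groups. The loss is their sum, and any remaining groups do not affect it. The noise budgets are $\bar\sigma^2$ and $\bar\sigma^2/\sqrt d$. Different chains receive independent noise.

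Fix an algorithm with $T$ steps. Treat its output as a query $\theta_{T+1}$ that observes nothing. When discussing one chain, $\theta_t$ denotes that chain's part of the query. An *observation* is one group observed at one step.

We may assume $\|\theta_{T+1}\|\le2R$, since $F\ge0=F(0)$ outside that ball. The notation $o(1)$ refers to $D\to\infty$ with all other parameters fixed, and is uniform over algorithms.

Let $o_j$ be the first $t\le T+1$ with $\theta_t\in Z_j$, or $\infty$ if there is none. Let $e_j=\min_{i>j}o_i$, with $e_J=\infty$. The *cost* of link $j$ is the number of observations of its chain during steps $o_j\le t<e_j$. These intervals are disjoint within a chain.

Given $N>0$, call link $j$ *cheap* if either

- $e_j<\infty$ and its cost is at most $N$, or
- $o_j=\infty$ and $|x_j(\theta_{T+1})|>1/7$.

**Lemma C.1.** Suppose every link is cheap with probability at most $1/8$. Suppose also that the expected total number of observations of the chains is at most $k\lambda nN/4$. Then the expected gap of the output is at least $kne^{-\lambda}/30$.

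*Proof.* For chain $c$, let $O_c$ count its observations. Let $E_c$ be the event that $o_i<\infty$ for some $i>\lambda n$. On $E_c$, each of the first $\lambda n$ links is cheap or costs more than $N$. Markov's inequality gives

$$\mathbb P(E_c)\le\frac18+\frac{\mathbb EO_c}{\lambda nN}.$$

The average of this bound over $c$ is at most $3/8$.

For $j>\lambda n$, the output has $|x_j|\le1/7$ unless $E_c$ occurs or link $j$ is cheap. Averaged over $c$, it therefore has $|x_j|\le1/7$ with probability at least $1/2$. Apply Lemma 4.1 to the $n$ links with $\lambda n<j\le(\lambda+1)n$. The expected gap is at least $kne^{-\lambda-1}/10$. ∎

### C.2. A reference oracle without link $j$

Fix a link $j$. Condition on the algorithm's random seed, the other chains, and all $(u_i,\pi_i)$ with $i\ne j$. Then $\pi_j$ is uniform. Independently, $u_j$ is uniform on the unit sphere of a subspace of dimension $D'=D-J+1$.

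Form a *reference oracle* by making three changes to $F_0$ and $H$:

- Delete every term containing $V_a(x_j)$ or $V_{1/4}(x_j)$.
- Delete all hints $i>j$.
- In hint $j$, replace $x_j+\xi$ by $\xi$.

Neither this oracle nor the set $Z_j$ involves $(u_j,\pi_j)$. The algorithm's run against it, the *reference run*, is therefore independent of $(u_j,\pi_j)$.

The first change can only increase $q_{i,g}$, and it keeps the gradient of $q_{i,g}$ $2$-Lipschitz. So the remaining hints are still supported in their cells and obey the bounds in Lemma B.1(iii).

Call a point *quiet* if $\|\theta\|>2R$ or $|x_j|\le D^{-1/4}$. Take $D$ large enough that $D^{-1/4}<a$. Let $t^*$ be the first $t\ge o_j$ such that steps $o_j,\dots,t$ make more than $N$ observations of the chain. If there is none, put $t^*=T+1$. We use three facts.

**(F1)** All queries of the reference run are quiet with probability $1-o(1)$. Indeed, $\mathbb Ex_j^2\le4R^2/(s_J^2D')$ at any fixed point with $\|\theta\|\le2R$. Markov's inequality and a union bound finish the argument.

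**(F2)** A quiet point lies in no $Z_i$ with $i>j$. At a quiet point outside $Z_j$, the two oracles agree for each value of the noise. Both statements follow from Lemma B.1(i) and the vanishing of $V_a$ on $(-\infty,a]$.

**(F3)** If link $j$ is cheap, then either $e_j\le t^*$, or $o_j=\infty$ and the output is not quiet. In both cases, one of $\theta_1,\dots,\theta_{t^*}$ is not quiet.

### C.3. The cost of finding the group

Let $1/p=1+\bar\sigma^2/\sqrt d$. A mini-batch consists of independent variables $z\sim{\rm Bernoulli}(p)$ and $\xi\sim\mathcal N(0,1-p)$. It returns the gradient of

$$F_0(\theta)-\beta\,\frac zp\,H(\theta;\xi).$$

This is unbiased for $\nabla F$. By Lemma B.1(iii), its total variance is at most

$$2\beta^2K^2\,\frac{1-p}{p}\le\frac{\bar\sigma^2}{\sqrt d}.$$

Since $\|\Sigma_g\|_F\le\operatorname{tr}\Sigma_g$, both noise budgets hold.

**Lemma C.2.** With this noise and $N=m/(10p)$, each link is cheap with probability at most $1/10+o(1)$.

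*Proof.* **Step 1 (coupling).** We couple the true run to the reference run, using the same $z_t$. By (F2), at a common quiet query the answers can be made equal unless $\theta_t\in Z_j$ and $z_t=1$. In that case the hint gradients are

$$s_j\chi_jv_j+s_j^2(x_j+\xi_t)\nabla\chi_j\quad\text{and}\quad s_j^2\,\xi_t^{\rm ref}\,\nabla\chi_j,$$

and all other terms agree. The laws of $x_j+\xi_t$ and $\xi_t^{\rm ref}$ differ by at most $D^{-1/4}/\sqrt{1-p}$ in total variation. Maximal coupling makes them equal at all such steps, except with probability $o(1)$. The remaining term $s_j\chi_jv_j$ is seen only if group $\pi_j$ is observed.

**Step 2 (search).** Call a step $t\in[o_j,t^*)$ a *hit* if $z_t=1$ and group $\pi_j$ is observed. The observed groups, and whether $t$ lies in this interval, are determined before $z_t$ is drawn. In the reference run they are also independent of $\pi_j$. Its expected number of hits is therefore at most $Np/m=1/10$.

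**Step 3 (conclusion).** Suppose the reference run has no hit, all its queries are quiet, and the coupling succeeds. Then the two runs make the same queries through step $t^*$. By (F3), link $j$ is not cheap. Fact (F1) completes the proof. ∎

### C.4. The cost of learning the direction

Now let $m=1$. A mini-batch returns $\nabla F(\theta)+\mathcal N(0,\bar\sigma^2I/D)$. Both noise budgets hold once $D\ge d$.

**Lemma C.3.** With this noise and $N=\max\{1/2,\bar\sigma^2/1500\}$, each link is cheap with probability at most $1/10+o(1)$.

*Proof.* **Step 1 (a hybrid run).** Answer with the reference oracle before step $o_j$, and with the true oracle from then on. By (F1) and (F2), except with probability $o(1)$, this run equals the true run and all its queries before $o_j$ are quiet. By (F3), it remains to bound the probability of $E=\{e_j\le t^*\}$ in the hybrid run.

**Step 2 (information).** Consider $u_j$ together with the transcript up to the query $\theta_{t^*}$. Let $P$ and $P_0$ be their joint laws in the hybrid and reference runs.

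At any point, the means of the two oracles differ by at most $5+2\beta K\le6$. Here $5$ bounds the gradient of $\chi(\|\theta\|/R)s_j^2V_a(x_j)$. At most $\lfloor N\rfloor\le\bar\sigma^2/1500$ observations have different conditional laws. Each contributes at most $18D/\bar\sigma^2$ to the Kullback–Leibler divergence. By the chain rule,

$${\rm KL}(P\|P_0)\le18D/1500.$$

**Step 3 (guessing).** On $E$, Lemma B.1(i) puts $u_j$ within distance $1/5$ of one of the points

$$\Big(\theta_t-\sum_{i\in I}s_iv_i\Big)\Big/s_j,\qquad t\le t^*,\quad I\subseteq[J]\setminus\{j\}.$$

Under $P_0$ these points are independent of $u_j$. Being within $1/5$ of $y$ implies $\langle u_j,y/\|y\|\rangle\ge1/2$. Such a spherical cap has measure at most $e^{-D'/8}$ (Ball, 1997). Thus $P_0(E)\le(T+1)2^Je^{-D'/8}$.

Data processing gives ${\rm KL}(P\|P_0)\ge P(E)\log(1/P_0(E))-\log2$. Hence $P(E)\le144/1500+o(1)$. ∎

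### C.5. Rescaling and proofs of Theorems 4.2 and 4.3

Take $n=\lfloor\kappa/C_0\rfloor\asymp\kappa$ and an integer $\lambda$ with $1\le\lambda\le\log(\Delta/(15\varepsilon))$. Define

$$\mathcal L(\theta)=\Lambda\sum_{c=1}^kF_c(\theta_c/r),\qquad\Lambda=\frac{60e^\lambda\varepsilon}{kn},\qquad r^2=\frac{C_1\Lambda}{L},$$

where $\theta_c$ is the part of $\theta$ belonging to chain $c$. By Lemma 4.1, this loss is $L$-smooth and has initial gap at most $15e^\lambda\varepsilon\le\Delta$.

Gradients are multiplied by $\gamma=\Lambda/r$, where $\gamma^2=\Lambda L/C_1\asymp e^\lambda\mu\varepsilon/k$. Choosing the most energetic group of each chain gives

$$\tfrac12W_k\ge\frac{\gamma^2}{C_2n}\sum_c(F_c-F_c^\star)=\frac{L}{C_0n}(\mathcal L-\mathcal L^\star)\ge\mu(\mathcal L-\mathcal L^\star).$$

With $\bar\sigma=\sigma/\gamma$, Assumption 3.1 holds.

After rescaling, the gap in Lemma C.1 is $2\varepsilon$. So for large $D$, an algorithm that succeeds on every instance makes more than $k\lambda nN/4$ observations of the chains in expectation. We use two choices of $\lambda$:

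- With $\lambda=1$, we have $n\bar\sigma^2\asymp T_{\rm noise}$.
- With the largest allowed $\lambda$, we have $\lambda n\asymp T_{\rm lin}$, because $\Delta/\varepsilon\ge50$.

The larger of the two resulting bounds is at least half their sum.

*Proof of Theorem 4.2.* Take $m=\lfloor G/k\rfloor\le n$ and apply Lemma C.2. Since $km\ge G/2$, we get $MT\gtrsim G\lambda n(1+\bar\sigma^2/\sqrt d)$. The two choices of $\lambda$ give the claim. ∎

*Proof of Theorem 4.3.* Take $m=1$. By Lemma C.3, the expected number of observations of the chains is $\gtrsim k\lambda n(1+\bar\sigma^2)$.

For $T_{\rm orc}$, place the chains in groups $1,\dots,k$. The energy oracle always returns these groups, so it gives no information. The number of observations is at most $\min\{M,k\}T$.

For $T_{\rm blind}$, place the chains in the $k$ groups that are observed least in expectation. Their expected number of observations is at most $kMT/G$.

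In each case, the two choices of $\lambda$ give the claim. ∎

## D. Analysis of the Selector

Fix $\theta$ and write $r_g=\|\nabla_g\mathcal L(\theta)\|$.

**Lemma D.1 (Norm estimation).** The value $r_g$ can be estimated within $\zeta$, with failure probability $\alpha$, from $O\big((1+\frac{\sigma^2}{\sqrt d\,\zeta^2})\log\frac2\alpha\big)$ observations of group $g$.

*Proof.* Let $Y,Y'$ be independent averages of $b$ group gradients each. Choose the least $b$ for which $\nu:=\sigma^2/(b\sqrt d)\le\zeta^2/12$. The product $\langle Y,Y'\rangle$ has mean $r_g^2$ and variance

$$\frac2b\nabla_g\mathcal L^\top\Sigma_g\nabla_g\mathcal L+\frac{\|\Sigma_g\|_F^2}{b^2}\le2r_g^2\nu+\nu^2.$$

Put $\hat r=\sqrt{\langle Y,Y'\rangle_+}$. If $|\hat r-r_g|>\zeta$, then $|\langle Y,Y'\rangle-r_g^2|\ge\zeta\max\{r_g,\zeta\}$. By Chebyshev's inequality, this has probability at most $1/6+1/144<1/4$. Take the median of $O(\log(2/\alpha))$ independent copies. ∎

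**Lemma D.2 (Tournament).** Think uses $O\big((\frac GM+\log2M)(1+\frac{\sigma^2}{\sqrt d\,\eta^2})\big)$ steps. It returns a set $A$ of $k$ groups with

$$\mathbb E\sum_{g\in A}w_g\ge\tfrac14W_k-\tfrac12k\eta^2.$$

*Proof.* **Step 1 (one round).** Let $U(A,s)=\min\{k,\#\{g\in A:r_g\ge s\}\}$. Condition on the current set $A$, and fix a subset $Q\subseteq A$ of $U=U(A,s)$ groups with $r_g\ge s$. Let $B$ be the set of groups whose estimates fail, and let $A'$ be the set kept.

If some member of $Q\setminus B$ is discarded, then every group in $A'\setminus B$ has $r_g\ge s-\omega\eta$. Otherwise all of $Q\setminus B$ is kept. Since $k'\ge k\ge U$, both cases give

$$U(A',s-\omega\eta)\ge U-\frac{U|B|}{k'}-|Q\cap B|.$$

The right side has expectation at least $(1-\omega/2)U$. No independence across groups is needed.

**Step 2 (all rounds).** The values of $\omega$ sum to at most $\pi^2/24+1/4<1$. The final set therefore satisfies $\mathbb EU(A,s)\ge\frac12U([G],s+\eta)$. Integrating against $2s\,ds$ over $s>0$ gives

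$$\mathbb E\sum_{g\in A}r_g^2\ge\frac12\sum_{\text{top }k}(r_g-\eta)_+^2\ge\tfrac14W_k-\tfrac12k\eta^2.$$

**Step 3 (cost).** Measure steps in units of $1+\sigma^2/(\sqrt d\,\eta^2)$. A round $\ell$ with $|A|>M$ has $|A|\le G(2/3)^{\ell-1}$. By Lemma D.1 it costs $O\big(\frac GM(2/3)^\ell\ell^4\log2\ell\big)$, and these costs sum to $O(G/M)$. At most one round has $|A|\le M$, and it costs $O(\log2M)$. ∎

**Proof of Theorem 5.1.** Smoothness and $\operatorname{tr}\Sigma_g\le\sigma^2$ show that Touch satisfies

$$\mathbb E[\mathcal L(\theta^+)\mid\theta,A]\le\mathcal L(\theta)-\frac1{2L}\Big(\sum_{g\in A}w_g-k\eta^2\Big).$$

Let $\mathcal E_i$ be the expected gap before iteration $i$. Lemma D.2 and the top-$k$ PL condition give

$$\mathcal E_{i+1}\le\Big(1-\frac1{4\kappa}\Big)\mathcal E_i+\frac{3k\eta^2}{4L}=\Big(1-\frac1{4\kappa}\Big)\mathcal E_i+\frac{\Delta_i}{8\kappa}.$$

By induction $\mathcal E_i\le\Delta_i$, so the output has expected gap at most $\varepsilon$.

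There are $O(T_{\rm lin})$ iterations. Over these, $\sum_i1/\Delta_i\le8\kappa/\varepsilon$, so the values $\sigma^2/\eta^2$ sum to $O(T_{\rm noise})$. Each Touch takes $\lceil k/M\rceil\lceil\sigma^2/\eta^2\rceil$ steps. Adding the cost from Lemma D.2 proves the first bound. The oracle's set satisfies the inequality of Lemma D.2 at no cost, which proves the second. ∎

**Proof of Corollary 6.1.** Part (a), all lower bounds, and the bounds on $T_{\rm orc}$ follow from Theorems 4.2, 4.3 and 5.1.

In (b), the hypotheses make both $(G/M+\log2M)T_{\rm lin}$ and $T_{\rm noise}\log(2M)/\sqrt d$ at most $O(T_{\rm noise})$. This gives the upper bound on $T(M)$. A blind algorithm can assemble a full noisy gradient in $\lceil G/M\rceil$ steps, and the assembled vector satisfies Assumption 3.1. Hence $T_{\rm blind}(M)\le\lceil G/M\rceil T(G)$.

In (c), run Algorithm 1 with $k$ replaced by $G$, which is allowed because $W_G\ge W_k$. Think is then empty and the algorithm is blind. It takes $O\big(\frac GM(T_{\rm lin}+\frac GkT_{\rm noise})\big)=O(\frac GMT_{\rm lin})$ steps. ∎
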